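\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pf}{Pf}

\title{On the Existence of the Dual Drazin Inverse\\ and on Nilpotent Weightings of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which digraphs have a dual Drazin inverse for every choice of dual arc weights with nonzero standard parts. For any digraph, this property forces the index of the standard part to be independent of the weights. For a connected graph of order at least two, viewed as a symmetric loopless digraph, it holds exactly when the graph can be emptied by repeatedly deleting a pendant vertex and its neighbor. For general digraphs it is coNP-hard to decide. We also prove that every connected graph has a real nilpotent weighting, except possibly when it has exactly one perfect matching. For connected bipartite graphs we determine all characteristic polynomials, the largest index and the largest dual index. In particular, a loopless tree pattern is potentially nilpotent if and only if it has no perfect matching. The results are applied to double stars, $D$-linked stars and Dutch windmills.
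\end{abstract}

\section{Introduction}

A dual number $p+\varepsilon p_0$, where $\varepsilon^2=0$, records a quantity together with a first-order change in it. A digraph whose arcs carry dual numbers is therefore a weighted network together with a perturbation of its weights. Its adjacency matrix need not have a dual Drazin inverse; Zhong and Zhang \cite{ZZ} gave an algebraic test for existence. Existence already fails on the path with three vertices. The matrix
\[
\widehat A=\begin{pmatrix}0&1+\varepsilon&0\\1&0&1\\0&-1&0\end{pmatrix}
\]
has a nilpotent standard part of index $3$, but $\widehat A^3=\varepsilon\widehat A\ne O$.

Group and Drazin inverses of weighted adjacency matrices have mostly been studied one family at a time. McDonald et al.\ \cite{MNS} computed group inverses for double stars, $D$-linked stars and Dutch windmills. Ara\'ujo et al.\ determined the Drazin index for double stars \cite{AMP} and for oriented windmills \cite{AMP2}, and index bounds for anti-triangular block matrices appear in \cite{MMAP}. In 2026, Zhao, Zhang, Li and Hall \cite{ZZLH} obtained formulas for the dual Drazin inverse on the three families of \cite{MNS}. Its existence is a standing hypothesis of their work.

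This leaves two questions. Which digraphs make that hypothesis automatic, and how badly can it fail on the others? The worst failures occur at nilpotent standard parts, so the second question leads to potentially nilpotent patterns \cite{EL}. Bergsma et al.\ \cite[Section 6]{BVV} proposed classifying the potentially nilpotent tree patterns, with loops allowed. The closest earlier realization theorem for arbitrary graphs that we know is due to Hassani Monfared and Mallik \cite{HM}. They showed that a graph with matching number $\nu$ has a real skew-symmetric weighting with any $\nu$ distinct conjugate pairs of nonzero imaginary eigenvalues. Their proof perturbs a matching and needs the eigenvalues to be distinct. We need them all to be zero.

We answer the first question for all connected graphs, and more generally for all digraphs whose generic weighting has index at most one. For generic index two the question is already coNP-hard. For the second question, we show that every connected graph that does not have exactly one perfect matching has a real nilpotent weighting. This settles the loopless case of the problem in \cite{BVV}. It also gives a dichotomy for connected bipartite graphs of order $n\ge2$: either every weighting is invertible, or every polynomial $x^{n-2\nu}q(x^2)$, with $q$ monic of degree $\nu$, is the characteristic polynomial of a weighting.

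The passage from a subgraph to the whole graph follows the nilpotent-Jacobian method of Drew et al.\ \cite{DJOV}. The difficulty in that method is to find a nilpotent matrix at which the Jacobian has full rank. We construct one by gluing smaller ones.

Section 2 contains the notation, the perturbation lemmas and the gluing construction. The main theorems are proved in Section 3. Section 4 applies them to the three families of \cite{ZZLH}.

\section{Preliminaries and key lemmas}

Let $G$ be a digraph on $n$ vertices, with loops allowed. A \emph{graph} is a simple graph, each edge being regarded as two opposite arcs. Its matching number is denoted by $\nu$. A complex matrix is \emph{supported on} $G$ if it vanishes off the arcs. It is a \emph{weighting} of $G$ if it is also nonzero on every arc. Opposite arcs may have different weights. A \emph{dual weighting} is a matrix $\widehat A=A+\varepsilon A_0$, where $A$ is a weighting and $A_0$ is supported on $G$. Thus arcs of purely infinitesimal weight are excluded.

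Let $k=\Ind(A)$ and $A^\pi=I-AA^D$. The \emph{dual Drazin inverse} $\widehat A^D$, when it exists, is the unique dual matrix $\widehat X$ with
\begin{equation}\label{def}
\widehat A^{k+1}\widehat X=\widehat A^k,\qquad \widehat X\widehat A\widehat X=\widehat X,\qquad \widehat A\widehat X=\widehat X\widehat A.
\end{equation}
By the \emph{dual index} of $\widehat A$ we mean the index of $\Phi(\widehat A)=\left(\begin{smallmatrix}A&A_0\\O&A\end{smallmatrix}\right)$, denoted by $\Ind_\Phi(\widehat A)$ in \cite{ZZLH}. We write $\chi_A=\det(xI-A)$ and use the classical expansion
\begin{equation}\label{res}
R=(xI-A)^{-1}=\sum_{i=0}^{k-1}A^iA^\pi x^{-i-1}-\sum_{i\ge0}(A^D)^{i+1}x^i .
\end{equation}
All poles are taken at $x=0$. The pole order of $R$ is $k$.

\begin{lemma}\label{pole}
The dual index $t$ of $\widehat A$ is the larger of $k$ and the pole order of $RA_0R$, so $k\le t\le 2k$. The dual Drazin inverse exists if and only if $t=k$.
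\end{lemma}
\begin{proof}
The resolvent of $\Phi(\widehat A)$ is $\Phi(R+\varepsilon RA_0R)$. The map $\Phi$ is an injective algebra homomorphism, and $\Phi(\widehat A)^D$ lies in its image because it is a polynomial in $\Phi(\widehat A)$. Hence \eqref{def} is solvable exactly when $t\le k$.
\end{proof}

\begin{lemma}\label{ann}
{\rm(i)} If $\rank A\le\rho\le n$, then $\chi_A=x^{n-\rho}p(x)$ for a polynomial $p$ with $Ap(A)=O$.

{\rm(ii)} Let a matrix $A$ and a monic polynomial $\psi$ of fixed degree depend smoothly on a parameter, with $\psi(A)=O$. If dots denote derivatives in the parameter, then
\begin{equation}\label{der}
R\dot AR=\frac{\dot N}{\psi}-\frac{\dot\psi}{\psi}R
\end{equation}
for a matrix $\dot N$ of polynomials in $x$.
\end{lemma}
\begin{proof}
For (i), write $A=BC$ with $CB$ of order $\rho$. Then $p=\chi_{CB}$ and $Ap(A)=Bp(CB)C=O$. For (ii), the matrix $N=(\psi(x)I-\psi(A))(xI-A)^{-1}$ is a polynomial in $x$, $A$ and the coefficients of $\psi$. Differentiate $R=N/\psi$.
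\end{proof}

The next lemma turns an infinitesimal change of one weight into a finite change. Put $E_{ij}=e_ie_j^T$.

\begin{lemma}\label{arc}
Suppose that $A+\varepsilon E_{ij}$ has a dual Drazin inverse. Then $\Ind(A+\tau E_{ij})=\Ind(A)$ for all but finitely many $\tau\in\mathbb C$. If $\Ind(A)=1$, then $\rank(A+\tau E_{ij})\le\rank A$ for every $\tau$.
\end{lemma}
\begin{proof}
Let $k=\Ind(A)$, and let $R_\tau$ be the resolvent of $A+\tau E_{ij}$. The Sherman--Morrison formula gives
\[
x^kR_\tau=x^kR+\frac{\tau}{1-\tau R_{ji}}\,x^kRE_{ij}R .
\]
By Lemma \ref{pole}, both $x^kR$ and $x^kRE_{ij}R$ are analytic at $0$, and the first is nonzero there. If $R_{ji}$ has a pole, the second summand vanishes at $0$. Otherwise the value of the right side at $0$ is a rational function of $\tau$ that is nonzero at $\tau=0$. In either case $R_\tau$ has pole order exactly $k$ for all but finitely many $\tau$.

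If $k=1$, the coefficient $A^\pi e_ie_j^TA^\pi$ of $x^{-2}$ in $RE_{ij}R$ is zero. So $e_i$ is in the column space of $A$ or $e_j^T$ is in its row space. This gives the rank bound.
\end{proof}

We next recall some facts about weighted graphs. A \emph{cycle packing} $L$ is a set of vertex-disjoint directed cycles. Its \emph{size} is the number of vertices it covers, $\#L$ is its number of cycles, and $a(L)$ is the product of its arc weights. Then
\begin{equation}\label{sachs}
\chi_A=\sum_j\beta_jx^{n-j},\qquad \beta_j=\beta_j(G)=\sum_{L\text{ of size }j}(-1)^{\#L}a(L).
\end{equation}
For a graph, put $w_{uv}=a_{uv}a_{vu}$, and let $w(M)$ be the product of these \emph{edge weights} over a set $M$ of edges. On a forest $T$, \eqref{sachs} is the matching polynomial
\[
\mu_T=\sum_{M\text{ a matching}}(-1)^{|M|}w(M)\,x^{|T|-2|M|}.
\]
A forest has at most one perfect matching. If it has one and its edge weights are nonzero, then $\mu_T(0)\neq0$. If $P$ is the path joining distinct vertices $v,v'$ of a tree $T$, then
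\begin{equation}\label{CD}
\mu_{T-v}\,\mu_{T-v'}=\mu_T\,\mu_{T-v-v'}+w(P)\,\mu_{T-P}^2 ,
\end{equation}
where $T-P$ means that the vertices of $P$ are deleted. This identity of Heilmann and Lieb \cite{HL} is, for trees, Jacobi's identity for the cofactors of $xI-A$.

Throughout, $y=x^2$. Even functions of $x$ are regarded as functions of $y$, and their derivatives are taken in $y$. The space of monic real polynomials of degree $r$ is $\mathcal P_r\cong\mathbb R^r$. A map is a \emph{submersion} at a point if its differential there is onto.

\begin{lemma}[Gluing]\label{glue}
Let $r\ge0$ and $s\ge1$. Let $f\in\mathcal P_r$, $g\in\mathcal P_s$ and a real polynomial $W$ of degree less than $r+s$ depend analytically on a real vector $\theta$. Suppose that $\theta\mapsto(f,g)$ is a submersion at $\theta_0$, with value $(y^r,y^s)$. Suppose also that
\[
W=f\Gamma+y^\delta V,
\]
where $\Gamma,V$ are real analytic near $(\theta,y)=(\theta_0,0)$, $V(\theta_0,0)\ne0$, and either $\delta=0$ and $\Gamma=0$, or $\delta=1<r$.

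Then for small $\lambda>0$ there are $\theta_\lambda$ and a real $c_\lambda\ne0$ such that $\theta\mapsto fg-c_\lambda W\in\mathcal P_{r+s}$ is a submersion at $\theta_\lambda$, with value $y^{r+s}$. As $\lambda\to0$ we have $\theta_\lambda\to\theta_0$, and at $\theta_\lambda$:
\begin{enumerate}
\item[\rm(i)] $g(0)\ne0$, and $c_\lambda/g(0)\to0$ if $\delta<r$;
\item[\rm(ii)] if $\delta=0<r$, then $f(0)\ne0$ and $|f'(0)/f(0)|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Using a local section of the submersion, regard $\theta$ as an analytic function of $(f,g)$. Put $d=r-\delta$, $m=d+s$ and $\kappa=(-1)^d/V(\theta_0,0)$. For $F\in\mathcal P_r$ and $H\in\mathcal P_s$, substitute
\[
f=\lambda^rF(y/\lambda),\qquad g=\lambda^sH(y/\lambda),\qquad c_\lambda=\kappa\lambda^m,\qquad y=\lambda Y.
\]
The coefficients of $f$ and $g$ are polynomials in $\lambda$, and $\theta=\theta_0$ at $\lambda=0$. We obtain
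\[
\Psi_\lambda(F,H):=\frac{fg-c_\lambda W}{\lambda^{r+s}}
=FH-\kappa\lambda^dF\,\Gamma(\theta,\lambda Y)-\kappa Y^\delta V(\theta,\lambda Y).
\]
This is a monic polynomial of degree $r+s$ in $Y$. Its coefficients extend analytically to $\lambda=0$, where $\Psi_0(F,H)=FH-(-1)^dY^\delta$.

The numbers $\zeta_j=\exp(\pi\mathrm i(d-1-2j)/m)$, $0\le j<d$, are distinct roots of $Y^m+(-1)^d$, and their set is closed under conjugation. Define $F_0$ and $H_0$ by
\[
F_0=Y^\delta\prod_{j=0}^{d-1}(Y-\zeta_j),\qquad F_0H_0=Y^\delta\bigl(Y^m+(-1)^d\bigr).
\]
They are real and coprime, $H_0(0)\ne0$, and $\Psi_0(F_0,H_0)=Y^{r+s}$. By coprimality, the differential $(\dot F,\dot H)\mapsto\dot FH_0+F_0\dot H$ is invertible. The implicit function theorem gives solutions $(F_\lambda,H_\lambda)\to(F_0,H_0)$ of $\Psi_\lambda=Y^{r+s}$ at which the differential remains invertible. These define $\theta_\lambda$.

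Statement (i) follows from $g(0)=\lambda^sH_\lambda(0)$. In (ii), $F_0(0)\ne0$ and
\[
\lambda\frac{f'(0)}{f(0)}\longrightarrow-\sum_j\zeta_j^{-1}=-\frac{\sin(\pi r/m)}{\sin(\pi/m)}\ne0 . \qedhere
\]
\end{proof}

\begin{definition}
A vertex $v$ of a tree $T$ is \emph{exposed} if $T-v$ has a perfect matching. The tree is \emph{near-perfect} if it has an exposed vertex. Then $|T|=2r+1$ and $\mu_T=xf_T(y)$, with $f_T$ monic of degree $r$. A \emph{regular point} of $T$ is a vector $w$ of nonzero real edge weights at which $f_T=y^r$ and $w\mapsto f_T\in\mathcal P_r$ is a submersion.
\end{definition}

\begin{lemma}\label{leaf}
Let $S$ be a tree of order $2s$ with a perfect matching. Let $\ell$ be a leaf and $b$ the weight of its edge. Give $S-\ell$ the weights of a regular point, and put $b=0$. At this point $\mu_S=y^s$, and $w\mapsto\mu_S\in\mathcal P_s$ is a submersion. At nearby points with $\mu_S(0)\ne0$, all edge weights are nonzero.
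\end{lemma}
\begin{proof}
If $\ell'$ is the neighbor of $\ell$, then $\mu_S=yf_{S-\ell}-b\,\mu_{S-\ell-\ell'}$ and $\mu_{S-\ell-\ell'}(0)\ne0$. So $b$ controls the constant coefficient, and the weights of $S-\ell$ control the others.
\end{proof}

\begin{lemma}\label{tree}
Every near-perfect tree has a regular point.
\end{lemma}
\begin{proof}
We use induction on $|T|$, a single vertex being trivial. Let $u$ be exposed, let $p$ be a neighbor of $u$, and put $c=w_{up}$. Deleting the edge $up$ leaves a near-perfect tree $T'$ of order $2r+1$, in which $u$ is exposed, and a tree $S$ of order $2s$ with a perfect matching.

Take a maximal alternating path in $S$ that starts at $p$ with a matching edge. It ends with a matching edge at a leaf $\ell\ne p$. Switching along this path shows that $S-p-\ell$ has a perfect matching. Expansion along the edge $up$ gives
\[
f_T=f_{T'}\,\mu_S-cW,\qquad W=\mu_{T'-u}\,\mu_{S-p}/x,\qquad \deg W=r+s-1 .
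\]
Let $\theta$ consist of the weights of $T'$ and $S$. Let $\theta_0$ consist of any regular points of $T'$ and $S-\ell$, together with the weight $b=0$ at $\ell$. By Lemma \ref{leaf}, $\theta\mapsto(f_{T'},\mu_S)$ is a submersion at $\theta_0$ with value $(y^r,y^s)$. At $\theta_0$ we have $W(0)=\mu_{T'-u}(0)\mu_{S-p-\ell}(0)\ne0$. So Lemma \ref{glue} applies with $\delta=0$. By its part (i) and Lemma \ref{leaf}, all weights in $(\theta_\lambda,c_\lambda)$ are nonzero, and this is a regular point.
\end{proof}

To close a path into a cycle, we need a regular point with one more property.

\begin{lemma}\label{sep}
Let $v\ne v'$ be exposed vertices of a tree $T$, joined by the path $P$, and suppose that $v'$ is not a leaf. Then $T$ has a regular point at which $\phi=\mu_{T-P}/\mu_{T-v}$ satisfies $\phi'(0)\ne0$.
\end{lemma}
\begin{proof}
The symmetric difference of the perfect matchings of $T-v$ and $T-v'$ is $P$. Hence $P$ has even length and $T-P$ has a perfect matching. We use induction on the degree of $v$, with the construction and notation of Lemma \ref{tree}.

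Suppose first that $v$ is a leaf, and let $P$ begin with $v,p,u$. Then $u$ is exposed. Apply the construction to the edge $up$, so that $\ell=v$. Here $r\ge1$, because either $u\ne v'$, or $u=v'$ is not a leaf. At the resulting regular point, expansion at $v$ gives
\[
\mu_{T-v}=y^{r+s}+b\,f_{T'}\,\mu_{S-p-v},\qquad\text{while}\qquad \mu_{T-P}=\mu_{T'-P}\,\mu_{S-p-v}.
\]
Since $r+s\ge2$,
\[
\frac{\phi'(0)}{\phi(0)}=\frac{\mu_{T'-P}'(0)}{\mu_{T'-P}(0)}-\frac{f_{T'}'(0)}{f_{T'}(0)} .
\]
As $\lambda\to0$, the first term stays bounded because $T'-P$ has a perfect matching. The second tends to infinity in modulus by Lemma \ref{glue}(ii). Hence $\phi'(0)\ne0$ for small $\lambda$.

Now let $v$ have a neighbor $p\notin P$, and apply the construction with $u=v$. The hypotheses hold in $T'$. The factor $\mu_S$ cancels from $\phi$, so $\phi$ is the same function for $T$ as for $T'$. Start from a regular point of $T'$ with $\phi'(0)\neq0$. This inequality persists for small $\lambda$.
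\end{proof}

Call $A$ \emph{signed skew} if $A=\Sigma K$, where $\Sigma=\operatorname{diag}(\sigma_u)$, $\sigma_u=\pm1$, and $K$ is real and skew-symmetric. Suppose that $K$ is supported on a graph $G$. Its principal minors of odd order vanish, and those of even order are squares of Pfaffians. Its rank is the largest order of a nonzero principal minor. Hence
\begin{equation}\label{skew}
\rank A\le2\nu,\qquad \chi_A=x^{n-2\nu}q_A(y),\qquad q_A=y^\nu+q_{\nu-1}y^{\nu-1}+\dots+q_0 .
\end{equation}
The edge weights are $w_{uv}=-\sigma_u\sigma_vk_{uv}^2$. On a tree, all nonzero real edge weights arise in this way, and $K\mapsto w$ is a local diffeomorphism there. When $n=2\nu$ and $\Sigma$ is fixed, put
\[
\Xi(K)=(\Pf K,q_1,\dots,q_{\nu-1})\in\mathbb R^\nu .
\]

\begin{lemma}\label{cycle}
Let $U$ be a connected graph of order $n$ with exactly one cycle $C$. Suppose that $C$ is even and that $U-C$ has a perfect matching. Then $U$ has a signed skew weighting $A=\Sigma K$ such that $\Xi(K)=0$, $\Xi$ is a submersion at $K$, and $A^{n-2}\ne O$.
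\end{lemma}
\begin{proof}
Let $C$ have length $2h$. Choose $z\in C$, of degree two in $U$ if possible, and let $v,v'$ be its neighbors on $C$. Deleting the edges $zv$ and $zv'$ leaves a tree $T$, in which $v$ and $v'$ are exposed, and a tree $Z$, in which $z$ is exposed. Let $\theta$ consist of their edge weights, and write $f=f_T\in\mathcal P_r$ and $g=f_Z\in\mathcal P_s$. Then $\nu=r+s+1$.

Put $P=C-z$. Let $\omega$ and $\omega'$ be the weights of the perfect matchings of $P-v$ and $P-v'$, so that $w(P)=\omega\omega'$. For real $c\neq0$, set
\[
w_{zv}=c\omega',\qquad w_{zv'}=c\omega .
\]
Since $C$ is even and $w(C)=(c\omega\omega')^2>0$, these edge weights come from a signed skew weighting $A=\Sigma K$. The two orientations of $C$ have the same weight $\gamma$, and $\gamma^2=w(C)$. After changing the sign of $K$ on one edge of $C$ if necessary, $\gamma=(-1)^hc\omega\omega'$. Locally, $\Sigma$ is constant and $K$ is analytic in $\theta$. By \eqref{sachs},
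\[
\chi_A=yfg-c\,\mu_{Z-z}J,\qquad
J=\omega'\mu_{T-v}+\omega\mu_{T-v'}+2(-1)^h\omega\omega'\mu_{T-P}.
\]
The function $\phi=\mu_{T-P}/\mu_{T-v}$ has $\phi(0)=(-1)^{h-1}/\omega$. Eliminating $\mu_{T-v'}$ by \eqref{CD}, we get
\[
J=\omega'\mu_{T-v}\Bigl(1-\frac{\phi}{\phi(0)}\Bigr)^2+\omega\,\frac{\mu_T\,\mu_{T-v-v'}}{\mu_{T-v}} .
\]
In particular $J(0)=0$. Therefore $\chi_A=y(fg-cW)$, where $W=\mu_{Z-z}J/y$ is a polynomial of degree less than $r+s$. Moreover $W=f\Gamma+yV$, with
\[
\Gamma=\frac{\omega\,\mu_{Z-z}\,\mu_{T-v-v'}}{x\,\mu_{T-v}},\qquad
V=\omega'\mu_{Z-z}\,\mu_{T-v}\Bigl(\frac{\phi-\phi(0)}{y\,\phi(0)}\Bigr)^2 .
\]

We claim that for some $c\ne0$ the map $\theta\mapsto fg-cW$ takes the value $y^{r+s}$ at a point with nonzero weights, at which it is a submersion and $g(0)\neq c\Gamma(0)$. If $s=0$, then $g=1$. The claim then follows from the implicit function theorem at a regular point of $T$, with $c$ small. If $s\ge1$, no vertex of $C$ has degree two. Hence $v'$ is not a leaf of $T$, and $r\ge2$. Take a regular point of $Z$, and a regular point of $T$ as in Lemma \ref{sep}. There $V(0)\ne0$, and Lemma \ref{glue} with $\delta=1$ proves the claim.

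Along the family parametrized by $\theta$ we have $\Pf K=0$, since $\chi_A(0)=0$. By the claim, $(q_1,\dots,q_{\nu-1})$ vanishes at the chosen point and is a submersion along this family. Also $\partial\Pf K/\partial k_{zv}\ne0$, because $U-z-v$ is a forest with a perfect matching. Hence $\Xi$ is a submersion. Finally,
\[
R_{vv}=\mu_{U-v}/x^n=\mu_{T-v}\,(g-c\Gamma)/x^{n-1}
\]
has a pole of order $n-1$, so $A^{n-2}\ne O$.
\end{proof}

\section{Main results}

We begin with existence. A \emph{weight class} $\Omega$ on $G$ is obtained by choosing an infinite set of nonzero complex numbers for each arc and letting the weights range independently over these sets. Examples are all weightings, all positive weightings, and all real weightings with a given sign pattern. We say that $\Omega$ \emph{requires} the dual Drazin inverse if $A+\varepsilon A_0$ has one for every $A\in\Omega$ and every $A_0$ supported on $G$. We say that $G$ requires it if the class of all weightings does.

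\begin{theorem}\label{rigid}
Let $\Omega$ be a weight class on any digraph. If $\Omega$ requires the dual Drazin inverse, then all matrices in $\Omega$ have the same index.
\end{theorem}
\begin{proof}
Take two matrices in $\Omega$ and an arc. By Lemma \ref{arc}, we can give that arc the same admissible weight in both matrices without changing either index. The new matrices lie in $\Omega$, so we may repeat this for every arc. At the end the two matrices coincide.
\end{proof}

The \emph{term rank} $\rho$ of $G$ is the largest number of arcs with distinct tails and distinct heads. It is the largest rank of a matrix supported on $G$. Call $G$ \emph{tight} if it has a cycle packing of size $\rho$. By \eqref{sachs}, this means that a generic weighting has index at most one.

\begin{theorem}\label{tight}
A weight class $\Omega$ on a tight digraph $G$ requires the dual Drazin inverse if and only if $\beta_\rho$ has no zero in $\Omega$. In particular:
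\begin{enumerate}
\item[\rm(i)] $G$ requires it if and only if $G$ has exactly one cycle packing of size $\rho$;
\item[\rm(ii)] a sign pattern on $G$ requires it if and only if all terms of $\beta_\rho$ have the same sign.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\beta_\rho\ne0$ at $A$. If $A$ is nonsingular, then $A+\varepsilon A_0$ is invertible. Otherwise apply Lemma \ref{ann} along the line $A+\tau A_0$, with $\psi=xp$. Since $p(0)=\beta_\rho\ne0$, both $R$ and $RA_0R$ have at most a simple pole. So the dual Drazin inverse exists by Lemma \ref{pole}.

Conversely, let $\Omega$ require it. The polynomial $\beta_\rho$ is nonzero, so it is nonzero at some point of $\Omega$. That matrix has rank $\rho$ and index $k\le1$. By Theorem \ref{rigid}, the index is $k$ throughout $\Omega$. If $k=0$, we are done. If $k=1$, Lemma \ref{arc} shows that changing one weight within $\Omega$ never increases the rank. So the rank is constantly $\rho$. A matrix of index one and rank $\rho$ has exactly $\rho$ nonzero eigenvalues, and hence $\beta_\rho\ne0$.

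For (i), a monomial has no zero with all weights nonzero. If there are two packings of size $\rho$, let $a$ be the weight of an arc lying in just one of them. Then $\beta_\rho=aQ_1+Q_2$, where $Q_1,Q_2$ are nonzero polynomials in the other weights. Choose those weights with $Q_1Q_2\neq0$ and solve for $a$. For (ii), any term of $\beta_\rho$ dominates the others when the weights on its packing are multiplied by a large positive number. So terms of both signs force a zero, by connectedness. The converse is clear.
\end{proof}

A graph is \emph{pendant-reducible} if all its vertices can be removed by repeatedly deleting a vertex of degree one together with its neighbor.

\begin{corollary}\label{graphs}
A connected graph of order $n\ge2$ requires the dual Drazin inverse if and only if it is pendant-reducible. In that case every dual weighting is invertible.
\end{corollary}
\begin{proof}
Arcs with distinct tails and distinct heads form disjoint cycles and paths. In a graph, a path with $j$ arcs can be replaced by $2$-cycles covering at least $j$ of its vertices. Hence every graph is tight.

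A pendant-reducible graph has exactly one cycle packing of size $n$, so $\det A$ is a monomial. Conversely, suppose that the packing of size $\rho$ is unique. It has no cycle of length at least three, since such a cycle could be reversed. So it is a matching. It is perfect, since an uncovered vertex could be matched to a neighbor, giving another matching at least as large. Thus $\det A$ has exactly one nonzero term. A bipartite graph with a unique perfect matching has a vertex of degree one \cite{LP}. Applying this to the row--column graph of $A$ shows that $G$ has a pendant vertex. After deleting it and its neighbor, the determinant again has one nonzero term, and we continue.
\end{proof}

\begin{remark}
When $\beta_\rho\ne0$, the inverse can be read from the digraph. Put $\alpha_j=\sum_Pa(P)\beta_{j-|P|}(G-P)$, where $P$ runs over the directed paths from $u$ to $v$ and $|P|$ counts vertices. The classical cofactor expansion \cite{MOVW} gives $R_{uv}=\sum_j\alpha_jx^{n-j}/\chi_A$, and $\alpha_j=0$ for $j>\rho+1$. Evaluating at the dual weights and taking the constant term, as in \eqref{res}, we obtain
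\[
(\widehat A^D)_{uv}=\bigl(\widehat\alpha_{\rho+1}\widehat\beta_{\rho-1}-\widehat\alpha_\rho\widehat\beta_\rho\bigr)\big/\widehat\beta_\rho^{\,2}.
\]
\end{remark}

The condition in Theorem \ref{tight}(i) can be tested in polynomial time. One finds a largest packing by solving an assignment problem, and then repeats this with each of its arcs deleted. No such test exists for generic index two, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{hard}
It is coNP-hard to decide whether a digraph requires the dual Drazin inverse, even among digraphs all of whose weightings have index at most two.
\end{theorem}
\begin{proof}
A matrix \emph{fits} a graph $H$ if its diagonal entries are nonzero and its $(i,j)$ entry is zero for all distinct nonadjacent $i,j$. Peeters \cite{Pe} proved that, over any field, it is NP-hard to decide whether some matrix of rank at most three fits $H$.

For each vertex $i$ of $H$, take a source $u_i$ and a sink $v_i$. A \emph{relay} is a new $2$-cycle $z\leftrightarrow z'$. Add three relays, each with arcs $u_i\to z$ and $z'\to v_j$ for all $i,j$. For each ordered pair $(i,j)$, add further relays attached only by $u_i\to z$ and $z'\to v_j$: one if $i=j$, two if $i$ and $j$ are adjacent, and none otherwise. A weighting of the resulting digraph has the form
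\[
A=\begin{pmatrix}O&B&O\\O&D&C\\O&O&O\end{pmatrix},\qquad D\text{ nonsingular}.
\]
The upper right block of $R$ is $x^{-2}B(xI-D)^{-1}C$, and the other blocks have at most simple poles. The same holds with dual weights. So the dual index is always at most two, while $\Ind(A)$ is two if $BD^{-1}C\ne O$ and one otherwise. Positive weightings have index two. By Lemma \ref{pole} and Theorem \ref{rigid}, the digraph requires the dual Drazin inverse exactly when $BD^{-1}C$ never vanishes.

Now $BD^{-1}C=X+Y$. The first three relays contribute an arbitrary sum $X$ of three rank-one matrices without zero entries. The others contribute an arbitrary matrix $Y$ fitting $H$. A fitting matrix of rank at most three has no zero row or column. A generic change of basis in a factorization through $\mathbb C^3$ therefore writes it as such a sum. Hence $X+Y$ can vanish if and only if some matrix of rank at most three fits $H$.
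\end{proof}

We turn to the construction of weightings with prescribed spectra.

\begin{theorem}\label{nil}
Let $G$ be a connected graph of order $n\ge2$, and let one of the following hold:
\begin{enumerate}
\item[\rm(a)] $G$ has no perfect matching, and $d=2\nu+1$;
\item[\rm(b)] $G$ has at least two perfect matchings, and $d=n-1$;
\item[\rm(c)] $G$ is bipartite and has at least two perfect matchings, and $d=n$.
\end{enumerate}
Let $\psi$ be a monic real polynomial of degree $d$ with $\psi(-x)=(-1)^d\psi(x)$. Then $G$ has a real weighting with minimal polynomial $\psi$ and characteristic polynomial $x^{n-d}\psi$. Near any given $\psi$, the weighting can be chosen to depend analytically on $\psi$. In particular, $G$ has a real nilpotent weighting of index $d$.
\end{theorem}
\begin{proof}
Replacing $A$ by $\lambda A$ replaces $\psi$ by $\lambda^d\psi(x/\lambda)$. So it suffices to treat a neighborhood of $\psi=x^d$.

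(a) Take a spanning tree containing a maximum matching. If a tree of order at least two has no perfect matching, then some maximum matching misses a leaf: switch along a maximal alternating path from an uncovered vertex. Deleting such leaves one at a time, we reach a near-perfect subtree $T$ of order $2\nu+1$.

By Lemma \ref{tree}, there is a nilpotent signed skew matrix $\Sigma K^0$, nonzero exactly on the edges of $T$, at which $K\mapsto q_A$ is a submersion in the entries on $T$. Its index is $2\nu+1$, because $\mu_{T-v}/\mu_T$ has a pole of that order when $v$ is exposed. Give $K$ small nonzero values on the other edges of $G$. By \eqref{skew} and the implicit function theorem, the entries on $T$ can be adjusted analytically so that $q_A$ is any polynomial near $y^\nu$. The result is a weighting $A$ of $G$ near $\Sigma K^0$, so $I,A,\dots,A^{2\nu}$ remain linearly independent. By \eqref{skew} and Lemma \ref{ann}(i), its minimal polynomial is $xq_A(x^2)$.

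(b) There are a perfect matching $M$ and an $M$-alternating cycle $C$. Extend $M\cup C$ to a connected spanning subgraph $U$ whose only cycle is $C$, and apply Lemma \ref{cycle}. As in (a), we obtain nearby signed skew weightings of $G$ at which $\Xi$ is a submersion and takes any small value. Choose values with $\Pf K=0$. Then $\rank A\le n-2$, while $I,A,\dots,A^{n-2}$ are independent. By Lemma \ref{ann}(i), the minimal polynomial is $q_A(x^2)/x$.

(c) Every weighting has the form $\left(\begin{smallmatrix}O&B_1\\B_2&O\end{smallmatrix}\right)$, and its characteristic polynomial is $q_A(y)=\det(yI-B_1B_2)$. Consider, on all real weightings, the map
\[
A\longmapsto(\det B_1,\det B_2,q_1,\dots,q_{\nu-1}).
\]
Take a nilpotent weighting from (b), close enough to the matrix of Lemma \ref{cycle} that deleting $z$ and $v$ leaves a nonsingular submatrix. On signed skew matrices both determinants equal $\pm\Pf K$. So the differential maps the signed skew directions onto a hyperplane $\det B_2=\pm\det B_1$. The entry of $B_2$ on the edge $zv$ has a nonzero cofactor, and varying it leaves this hyperplane. Hence the map is a submersion.

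There is therefore a nearby weighting with $\det B_1=q_1=\dots=q_{\nu-1}=0$ and $\det B_2\ne0$. It is nilpotent of rank $n-1$, so its minimal polynomial has degree $n$. This remains true nearby. Since $q_0=\pm\det B_1\det B_2$, the map $A\mapsto q_A$ is a submersion at this weighting. A local section completes the proof.
\end{proof}

By Kotzig's theorem, a connected graph with exactly one perfect matching has a bridge \cite{LP}. Hence every connected bridgeless graph has a real nilpotent weighting, as does every connected graph of odd order.

\begin{corollary}\label{spectra}
Let $G$ be a connected graph of order $n\geq2$, and let $q$ be monic of degree $\nu$. If $G$ has exactly one perfect matching, assume that $q(0)\ne0$. Then $x^{n-2\nu}q(x^2)$ is the characteristic polynomial of a weighting of $G$, which can be taken real if $q$ is real.
\end{corollary}
\begin{proof}
Let $q$ be real. By Theorem \ref{nil}, only the case where $G$ has a perfect matching and $q(0)\neq0$ remains. By scaling, assume that $q$ is near $y^\nu$. Apply Lemmas \ref{leaf} and \ref{tree} to a spanning tree $S$ containing a perfect matching. They give nonzero edge weights at which $\mu_S=q$ and $w\mapsto\mu_S$ is a submersion. Add the other edges as in Theorem \ref{nil}(a).

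For complex $q$, allow complex edge weights and complex $K$ near the same base points. The maps $\mu_S$, $q_A$ and $\Xi$ are polynomial, and their Jacobians have the same rank over $\mathbb C$ as over $\mathbb R$.
\end{proof}

\begin{corollary}\label{pairs}
Let $G$ and $d$ be as in Theorem \ref{nil}. Let $0\le k\le d$ and $k\le t\le2k$, with $k\equiv t\equiv d\pmod 2$. Then $G$ has a real dual weighting $A+\varepsilon A_0$ with $\Ind(A)=k$ and dual index $t$.
\end{corollary}
\begin{proof}
Let $\psi=x^k(x^2+1)^{(d-k)/2}$. If $t=k$, realize $\psi$ and take $A_0=O$. Otherwise Theorem \ref{nil} gives an analytic curve of weightings $A(\tau)$ with minimal polynomials $\psi+\tau x^{2k-t}$. Put $A=A(0)$ and $A_0=\dot A(0)$. In \eqref{der}, the first term has pole order at most $k$, and the second has pole order exactly $t$. Apply Lemma \ref{pole}.
\end{proof}

\begin{theorem}\label{bip}
For a connected bipartite graph $G$ of order $n\ge2$, the following are equivalent:
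\begin{enumerate}
\item[\rm(i)] the number of perfect matchings of $G$ is not one;
\item[\rm(ii)] some weighting is singular;
\item[\rm(iii)] some real weighting is nilpotent;
\item[\rm(iv)] some dual weighting has no dual Drazin inverse.
\end{enumerate}
When these hold, the characteristic polynomials of the weightings are exactly the polynomials $x^{n-2\nu}q(x^2)$ with $q$ monic of degree $\nu$. The largest index is then $\min(n,2\nu+1)$, and the largest dual index is $\min(2n,4\nu+1)$. When they fail, the characteristic polynomials are exactly those with $q(0)\ne0$.
\end{theorem}
\begin{proof}
All cycles are even, so $\rho=2\nu$ and every $\chi_A$ has the stated form. If $G$ has exactly one perfect matching, this is its only cycle packing of size $n$, since a longer cycle in such a packing would give two perfect matchings. Then $\det A$ is a monomial, and (ii)--(iv) fail. If (i) holds, then (ii)--(iv) follow from Theorem \ref{nil} and Corollary \ref{pairs}. Corollary \ref{spectra} supplies the characteristic polynomials.

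By Lemma \ref{ann}(i), $\psi=xq_A(x^2)$ annihilates every matrix $A$ supported on $G$. So the index is at most $2\nu+1$. Since $\dot\psi/\psi$ has pole order at most $2\nu$, \eqref{der} bounds the dual index by $4\nu+1$. The bounds $n$ and $2n$ always hold. Corollary \ref{pairs}, in cases (a) and (c), shows that the stated values are attained.
\end{proof}

\begin{remark}
Bipartiteness cannot be dropped from Theorem \ref{bip}. Join a triangle to a pentagon by an edge, and let $M$ be the unique perfect matching. Let $\gamma_3$ and $\gamma_5$ be the sums of the weights of the two orientations of the respective cycles. Then $\beta_3=-\gamma_3$ and $\beta_8=w(M)+\gamma_3\gamma_5$. So there are singular weightings but no nilpotent one.

We have not determined which nonbipartite graphs with exactly one perfect matching have a nilpotent weighting. Nor does Corollary \ref{pairs} list every possible pair $(k,t)$. For example, index two occurs on some double stars \cite{AMP}.
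\end{remark}

\section{Applications to certain graph classes}

We return to the three families of \cite{ZZLH}.

\subsection{Double star digraphs}

A double star, with at least one leaf at each center, has $\nu=2$. It requires the dual Drazin inverse exactly when each center has one leaf. Every other double star has no perfect matching. By Corollary \ref{pairs}, it has real dual weightings with
\[
(k,t)=(1,1),\ (3,3),\ (3,5),\ (5,5),\ (5,7),\ (5,9).
\]
By Theorem \ref{bip}, no index exceeds $5$ and no dual index exceeds $9$.

\subsection{$D$-linked stars digraphs}

Let $D$ be any digraph on $h$ vertices, and attach $r_i\ge1$ leaves to its $i$th vertex by $2$-cycles. Let the vectors $\xi_i$ and $\eta_i$ list the weights of the arcs to and from these leaves. Every arc has its head or tail in $D$, so $\rho\le2h$. The packings of size $2h$ are those that pair each vertex of $D$ with one of its leaves. Hence the digraph is tight, and
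\[
\beta_\rho=(-1)^h\prod_{i=1}^h\xi_i^T\eta_i .
\]
Theorem \ref{tight} and Corollary \ref{pairs} give the following.

\begin{corollary}
A $D$-linked stars digraph requires the dual Drazin inverse if and only if every $r_i=1$. A sign pattern on it requires the inverse if and only if, at each vertex of $D$, all leaf $2$-cycles have the same sign. If $D$ is a connected graph and some $r_i\ge2$, there is a real dual weighting with index $2h+1$ and dual index $4h+1$.
\end{corollary}

\subsection{Dutch windmill digraphs}

Let $D_\ell^m$ be the graph formed by $m\ge2$ cycles of length $\ell\ge3$ with one common vertex.

\begin{corollary}
The graph $D^m_\ell$ does not require the dual Drazin inverse. It has a real nilpotent weighting of index $m(\ell-1)+1$ if $\ell$ is odd, and of index $m(\ell-2)+3$ if $\ell$ is even. For even $\ell$, its positive weightings require the dual Drazin inverse if and only if $\ell\equiv2\pmod4$.
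\end{corollary}
\begin{proof}
The graph has no pendant vertex and no perfect matching. Its matching number is $m(\ell-1)/2$ for odd $\ell$ and $m(\ell-2)/2+1$ for even $\ell$. Corollary \ref{graphs} and Theorem \ref{nil}(a) give the first two statements. For even $\ell$, a packing of size $2\nu$ is either a maximum matching, with $\nu$ cycles, or one directed blade together with a matching, with $\nu-\ell/2+1$ cycles. Both kinds occur. Their terms in $\beta_{2\nu}$ have the same sign exactly when $\ell/2$ is odd. Apply Theorem \ref{tight}(ii).
\end{proof}

\end{document}
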